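\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[hmargin=1in,height=9.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\xq}{\overline{X}_{\mathbf{e}_q}}
\newcommand{\cH}{\mathcal{H}}

\title{Optimal Multiple Stopping of Calls with Negative Discount Rate and Random Refraction Times: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
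This paper gives a short proof of the theorem of Leung, Yamazaki and Zhang that perpetual calls, separated by i.i.d.\ random refraction times, are optimally exercised at a sequence of up-crossing times. The log-price is a L\'evy process that is not non-increasing and has an exponential moment of some order above one. As in their work, its Laplace exponent $\psi$ and the discount rate $\alpha$ satisfy either $\psi(1)<\alpha$, or $\psi(1)=\alpha<0$ and $\psi'(1)<0$. We write each value function as the price of a \emph{portfolio of shares delivered at up-crossing times}. Optimality then reduces to optional stopping for the discounted share price, whatever the sign of $\alpha$. When the positive jumps are absent or of phase-type, we also recover their threshold equation and their formula for the value function.
\end{abstract}

\noindent{\small\textbf{Key words:} optimal multiple stopping; negative discount rate; refraction times; L\'evy processes; threshold strategies}

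\section{Introduction}
We revisit the problem of exercising several perpetual call options on an exponential L\'evy price when each exercise is followed by a random waiting period, called a \emph{refraction time}. The discount rate $\alpha$ may be negative. This happens when the strike grows faster than money is discounted, as in the stock loan model of Xia and Zhou \cite{XZ}.

Leung, Yamazaki and Zhang \cite[Theorem 3.2]{LYZ} solve this problem for processes whose positive jumps are absent or of phase-type. They show that each right should be exercised at an up-crossing time, that the thresholds are ordered and lie above the strike, and that they are the unique roots of recursively defined equations. The difficulty is that the reward includes the value of the remaining rights, so convexity alone does not exclude a disconnected stopping region. Their proof computes the overshoot distribution, differentiates the value of a threshold strategy, analyzes the first order condition and then verifies optimality. Separate arguments give integrability, regularity and the ordering.

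In this paper we prove the whole theorem from one observation. Consider the claim that delivers one share when the log-price first reaches a level $b$. If the claim is activated later, the share is delivered no earlier. Since the discounted share price is a supermartingale, the delay cannot increase its value. A delay that ends when a lower level is reached changes nothing. Both facts pass to portfolios of such claims, and neither involves the sign of $\alpha$. A short induction shows that every value function is such a portfolio.

This argument uses only optional stopping, the strong Markov property and Fubini's theorem. It applies to every L\'evy process satisfying Assumption \ref{ass} below, which collects the moment, non-degeneracy and discount rate conditions of \cite{LYZ}, and it shows that the thresholds are strictly ordered (Theorem \ref{thm:main}). Their conditions of phase-type jumps, distinct roots and an atomless refraction increment are not needed. Two formulas in their theorem are stated in terms of a Wiener--Hopf factor. To put our solution in that form (Theorem \ref{thm:LYZ}), we return to their class of processes and quote the known expression for this factor. No result proved in \cite{LYZ} is used, nor is any theorem on the solution of optimal stopping problems.

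The closest work, and the simplest earlier argument known to us, is by Long and Zhang \cite{LZ}. They write the reward as the average of a monotone function of the running maximum, and apply this representation to recursive stopping problems under general L\'evy models. The method goes back to Darling et al.\ \cite{DLT}, Mordecki \cite{Mor}, Alili and Kyprianou \cite{AK} and Surya \cite{Sur}; see also Christensen et al.\ \cite{CST}. We borrow from \cite{LYZ,LZ} the idea of carrying such an average through the induction, and our recursion \eqref{rec} is that of \cite{LYZ} up to sign. What we replace is the verification. In \cite[Theorem 2.1]{LZ} one kills the process, proves a supermartingale property of the candidate value, derives a separate first passage identity, and reaches general stopping times by discretization and Fatou's lemma. Here a single comparison of two delivery times does all of this (Lemma \ref{lem:key}). Moreover, killing requires non-negative discounting, and monotonicity of the averaged function is not enough when $\alpha<0$ (Remark \ref{rem:gap}). Our lemma treats both signs at once.

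Among related studies, Carmona and Touzi \cite{CT} and Christensen et al.\ \cite{CIJ} reduce multiple stopping problems to sequences of single ones, for constant and random refraction times respectively. De Donno et al.\ \cite{DPT} examine a complementary regime of negative rates in which the continuation region has two components.

The paper proceeds as follows. Section \ref{sec:form} states the problem and the key lemma. Section \ref{sec:res} solves the problem and derives the formulas of \cite{LYZ}. Section \ref{sec:num} works out an example, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

\section{Problem Formulation and General Properties}\label{sec:form}
Let $X$ be a L\'evy process, $\mathbb{F}$ the usual augmentation of its natural filtration, and $\mathcal{T}$ the set of $\mathbb{F}$-stopping times with values in $[0,\infty]$. We write $\p_x$ and $\E_x$ when $X_0=x$, and omit the subscript when $x=0$. Set
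\[
\psi(\beta):=\log\E[\e^{\beta X_1}],\qquad \beta_0:=\sup\{\beta:\E[\e^{\beta X_1}]<\infty\}.
\]
The following conditions on $X$ and the discount rate $\alpha\in\R$ are in force throughout.

\begin{assump}\label{ass}
The process $-X$ is not a subordinator, $\beta_0>1$, and either (i) $\psi(1)<\alpha$, or (ii) $\psi(1)=\alpha<0$ and $\psi'(1)<0$.
\end{assump}

The first condition gives $\p(X_t>0)>0$ for all $t>0$, and $X$ exceeds any given level with positive probability. By the others, $\psi(1)\le\alpha$, and we may fix $\theta\in(1,\beta_0)$ with $\psi(\theta)<\alpha$.

The reward is $\phi(x):=(\e^x-K)^+$ with $K>0$. The refraction time $\delta$ takes values in $(0,\infty)$ and is independent of $X$. \emph{Any quantity evaluated at an infinite stopping time is taken to be zero.} With
\[
Rh(x):=\E[\e^{-\alpha\delta}h(x+X_\delta)]
\]
and $v^{(0)}:=0$, the problem with $k\ge1$ exercise rights is
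\begin{equation}\label{prob}
v^{(k)}(x):=\sup_{\tau\in\mathcal{T}}\E_x[\e^{-\alpha\tau}\phi^{(k)}(X_\tau)],\qquad \phi^{(k)}:=\phi+Rv^{(k-1)}.
\end{equation}
For a level $b$ and a stopping time $\sigma$, define the up-crossing times and the value of a threshold strategy by
\[
T_b(\sigma):=\inf\{t\ge\sigma:X_t\ge b\},\qquad \tau_b^+:=T_b(0),\qquad
g^{(k)}(x,b):=\E_x[\e^{-\alpha\tau_b^+}\phi^{(k)}(X_{\tau_b^+})].
\]

Since $\psi(1)\le\alpha$, the discounted share price $Y_t:=\e^{-\alpha t+X_t}$ is a non-negative right-continuous supermartingale. By optional stopping,
\begin{equation}\label{os}
\E_x[Y_\tau]\le\E_x[Y_\sigma]\qquad\text{for all stopping times }\sigma\le\tau.
\end{equation}
Let $p(y):=\E[Y_{\tau_y^+}]$ be the price of one share delivered at time $\tau_y^+$. We first note that $p$ is a tail function.

\begin{lem}\label{lem:tail}
There is a random variable $M$ with values in $[0,\infty)$ such that $\p(M>y)=p(y)$ for all but countably many $y\in\R$. Moreover, $0<\p(M>y)<1$ for every $y>0$.
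\end{lem}

Using $M$, we define
\[
c:=1/\E[\e^{-M}],\qquad Ah(x):=c\,\E[\e^{-M}h(x+M)].
\]
Then $A$ maps the function $\e^x/c-K$ to $\e^x-K$. By Fubini's theorem, $AR=RA$ on non-negative functions.

\begin{definition}
For $a\in\R$, let $\cH_a$ be the set of functions $h(x)=\e^xf(x)$ with $f$ bounded, continuous, non-decreasing, and zero on $(-\infty,a]$.
\end{definition}

The key lemma says that, for such $h$, the function $Ah$ is the price of a portfolio of shares delivered at levels above $a$.

\begin{lem}\label{lem:key}
Let $h(x)=\e^xf(x)$ belong to $\cH_a$. Then
\begin{equation}\label{port}
Ah(x)=c\int_a^\infty\E_x[Y_{\tau_b^+}]\,\diff f(b),\qquad x\in\R.
\end{equation}
Consequently, for all stopping times $\sigma\le\tau$,
\begin{equation}\label{key}
\E_x[\e^{-\alpha\tau}Ah(X_\tau)]\le\E_x[\e^{-\alpha\sigma}Ah(X_\sigma)],\qquad\text{with equality if }\tau=T_a(\sigma).
\end{equation}
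This remains true in any larger filtration with respect to which $X$ is a L\'evy process.
\end{lem}

\begin{remark}
One may realize $M$ as the supremum of $X$ under the share measure, up to an independent exponential time of rate $\alpha-\psi(1)\ge0$. Thus $A$ is the averaging operator of \cite{Sur,LZ} after the change of num\'eraire behind put-call symmetry \cite{FM,DPT}. We do not use this description. For a single level $b$, the inequality in \eqref{key} is the classical fact that the balayage of an excessive function is excessive \cite{BG}.
\end{remark}

\section{Analytical Results}\label{sec:res}
\subsection{Optimal Multiple Stopping Problem}
Starting from $h_0:=0$, define
\begin{equation}\label{rec}
\ell_k(x):=\e^x/c-K+Rh_{k-1}(x),\qquad h_k:=\max\{\ell_k,0\},\qquad k\ge1.
\end{equation}

\begin{lem}\label{lem:rec}
For every $k\ge1$:
\begin{enumerate}
\item[(i)] $\ell_k$ has a unique zero $x_k^\star$, it has the sign of $x-x_k^\star$, and $h_k\in\cH_{x_k^\star}$;
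\item[(ii)] $h_k\ge h_{k-1}$, with strict inequality on $(x_k^\star,\infty)$;
\item[(iii)] $x_{k+1}^\star<x_k^\star$.
\end{enumerate}
\end{lem}

Together with Lemma \ref{lem:key}, this solves the problem.

\begin{thm}\label{thm:main}
Under Assumption \ref{ass}, for every $k\ge1$ the time $\tau_{x_k^\star}^+$ is optimal for \eqref{prob}, and
\[
v^{(k)}=g^{(k)}(\cdot,x_k^\star)=Ah_k,\qquad \{x:v^{(k)}(x)=\phi^{(k)}(x)\}=[x_k^\star,\infty).
\]
Moreover, $v^{(k-1)}<v^{(k)}<\infty$ on $\R$, and $\log K<x_k^\star<\cdots<x_1^\star=\log(cK)$.
\end{thm}

The same lemma identifies $v^{(n)}$ with the value of $n$ successive exercises. Let $\delta_1,\dots,\delta_n$ be i.i.d.\ copies of $\delta$, independent of $X$. Given exercise times $(\tau_n,\dots,\tau_1)$, indexed by the number of rights left, put $\sigma_n:=0$ and $\sigma_{i-1}:=\tau_i+\delta_i$. The times are \emph{admissible} if each $\tau_i\ge\sigma_i$ is a stopping time of the smallest filtration that satisfies the usual conditions, contains $\mathbb{F}$, and makes $\sigma_i,\dots,\sigma_n$ stopping times.

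\begin{cor}\label{cor}
Under Assumption \ref{ass}, the supremum of $\E_x[\sum_{i=1}^n\e^{-\alpha\tau_i}\phi(X_{\tau_i})]$ over admissible exercise times equals $v^{(n)}(x)$. It is attained by $\tau_i=T_{x_i^\star}(\sigma_i)$, $i=n,\dots,1$.
\end{cor}

\subsection{Formulas for Phase-Type Jumps}
It remains to express $c$, $A$ and $h_k$ in the notation of \cite{LYZ}. For this we restrict to their class of processes.

\begin{assump}\label{ass:ph}
Either $X$ has no positive jumps, or it is the sum of a L\'evy process with no positive jumps and an independent compound Poisson process with positive phase-type jumps.
\end{assump}

Then $\psi(\beta)\to\infty$ as $\beta\uparrow\beta_0$, and $\psi$ extends meromorphically to $\{\Re\beta>0\}$ with finitely many poles $\eta_j$, all satisfying $\Re\eta_j\ge\beta_0$. Zeros and poles are always listed with multiplicity. Let $\xq$ be the supremum of $X$ up to an independent exponential time $\mathbf{e}_q$ of rate $q>0$.

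We quote the following result from Asmussen et al.\ \cite[Lemma 1]{AAP} and Lewis and Mordecki \cite{LM}. The number of zeros $r_i$ of $\psi-q$ in $\{\Re\beta>0\}$ equals the number of poles or exceeds it by one, and
\begin{equation}\label{WH}
\E[\e^{-z\xq}]=\prod_i\frac{r_i}{r_i+z}\prod_j\Big(1+\frac{z}{\eta_j}\Big),\qquad z\ge0.
\end{equation}
Without positive jumps, this is the classical exponential law of $\xq$. The result needs only that the positive jumps have finite intensity and a rational Laplace transform. It therefore also applies under the measures
\[
\diff\p^\kappa/\diff\p\,\big|_{\mathcal{F}_t}:=\e^{\kappa X_t-\psi(\kappa)t},\qquad 0<\kappa<\beta_0,
\]
under which $X$ has Laplace exponent $\psi(\kappa+\cdot)-\psi(\kappa)$.

Let $\Phi=\Phi(\alpha)\in(\theta,\beta_0)$ be the largest root of $\psi=\alpha$ in $(0,\beta_0)$, and let $\rho_i$ be the roots with $\Re\rho_i\ge\Phi$. Following \cite{LYZ}, set
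\[
\psi_\alpha^+(\beta):=\prod_i\frac{\rho_i}{\rho_i+\beta}\prod_j\Big(1+\frac{\beta}{\eta_j}\Big),\qquad
\phi_\infty:=\lim_{\beta\to\infty}\beta\psi_\alpha^+(\beta)\in(0,\infty].
\]

\begin{prop}\label{prop:A}
Under Assumptions \ref{ass} and \ref{ass:ph}, we have $c\,\E[\e^{-(1+\beta)M}]=\psi_\alpha^+(\beta)$ for $\beta\ge-\theta$. In particular, $c=\psi_\alpha^+(-1)$. Furthermore, for all $a,x\in\R$ and $h\in\cH_a$,
\begin{equation}\label{lim}
Ah(x)=\lim_{q\downarrow0}\frac{\E^\Phi[\e^{-\Phi\xq}h(x+\xq)]}{\E^\Phi[\e^{-\Phi\xq}]}.
\end{equation}
\end{prop}

Still following \cite{LYZ}, define a signed measure $\nu$ on $[0,\infty)$ and functions $u^{(k)}$ by
\begin{align}
\int_{[0,\infty)}\e^{-\beta y}\nu(\diff y)&=\frac{1}{\psi_\alpha^+(\beta)}-\frac{\beta}{\phi_\infty},\qquad\beta\ge0,\label{nu}\\
u^{(k)}(x)&:=\frac{(v^{(k)})'_+(x)}{\phi_\infty}-\int_{[0,\infty)}v^{(k)}(x+y)\,\nu(\diff y),\label{u}
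\end{align}
where $(\cdot)'_+$ denotes the right derivative and $1/\infty=0$.

\begin{prop}\label{prop:u}
Under Assumptions \ref{ass} and \ref{ass:ph}, we have $u^{(k)}=-h_k$ for every $k\ge0$.
\end{prop}

Substituting the two propositions into \eqref{rec} and Theorem \ref{thm:main}, we arrive at \cite[Theorem 3.2]{LYZ}, with strict inequalities between the thresholds.

\begin{thm}\label{thm:LYZ}
Let Assumptions \ref{ass} and \ref{ass:ph} hold, and let $1\le k\le n$. Then $\tau_{x_k^\star}^+$ is optimal for \eqref{prob}. Here $x_1^\star=\log(K\psi_\alpha^+(-1))$, and $x_k^\star$ is the only real root of
\[
\frac{\e^{x_1^\star}-\e^x}{\psi_\alpha^+(-1)}+\E[\e^{-\alpha\delta}u^{(k-1)}(x+X_\delta)]=0.
\]
For all $x\in\R$,
\[
v^{(k)}(x)=g^{(k)}(x,x_k^\star)=\lim_{q\downarrow0}\frac{\E^\Phi[\e^{-\Phi\xq}(-u^{(k)}(x+\xq))]}{\E^\Phi[\e^{-\Phi\xq}]}.
\]
Finally, $\log K<x_n^\star<\cdots<x_1^\star$ and $0<v^{(1)}<\cdots<v^{(n)}$ on $\R$.
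\end{thm}

\begin{remark}\label{rem:gap}
When $\alpha<0$, it matters that $\e^{-x}h(x)$, and not merely $h$, is non-decreasing. For $h\equiv1$ we have $Ah\equiv1$, and \eqref{key} fails with $\sigma=0$ and $\tau=1$. A related point arises in the last display of the proof of \cite[Proposition 3.4]{LYZ}. There the supremum is replaced by a smaller variable inside $y\mapsto\e^{-\Phi y}h_k(x+y)$, on the ground that $h_k$ is non-negative and non-decreasing. This product is eventually positive and tends to zero, so it is not non-decreasing, and the step needs another justification. Lemma \ref{lem:key} supplies the supermartingale inequality sought there.
\end{remark}

\section{Numerical Example}\label{sec:num}
We illustrate \eqref{rec} in the boundary case (ii) of Assumption \ref{ass}. Let $X_t=-3t+\sqrt2B_t$ for a standard Brownian motion $B$, let $\alpha=-2$, and let $\delta$ be exponential with rate $2$. Then $\psi(\beta)=\beta^2-3\beta$ and $\Phi=c=2$. Note that $\E[\e^{-\alpha\delta}]=\infty$, which our results allow.

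The kernel of $R$ is $2\int_0^\infty\p(X_t\in\diff y)\,\diff t=\frac23\min\{1,\e^{-3y}\}\,\diff y$. Writing $z=\e^x/(2K)$, we find $h_1(x)=K(z-1)^+$ and
\[
\ell_2(x)=K\big(z-1+z^3/9\big),\qquad z\le1,
\]
which vanishes at $z\approx0.9149$. For $K=50$, the optimal price thresholds are thus $100$ with one right left and about $91.49$ with two.

\section{Conclusions}\label{sec:con}
Under Assumption \ref{ass}, the value of $k$ refracted calls is the price of a portfolio of shares delivered at levels above $x_k^\star$. Optimality of the threshold strategy is then a consequence of the supermartingale property of the discounted share price, and negative discount rates need no separate treatment. Changes of measure and the phase-type structure serve only to write the solution in terms of Wiener--Hopf quantities.

\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{lem:tail}}
The function $p$ equals $1$ on $(-\infty,0]$ and is non-increasing by \eqref{os}. It is positive because $\p(\tau_y^+<\infty)>0$. Since $\e^{-\alpha t+\theta X_t}$ is also a supermartingale,
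\[
p(y)\le\e^{-(\theta-1)y}\,\E\big[\e^{-\alpha\tau_y^++\theta X_{\tau_y^+}}\big]\le\e^{-(\theta-1)y},\qquad y>0.
\]
Hence $y\mapsto1-p(y+)$ is a distribution function with the required properties.\qed

\subsection{Proof of Lemma \ref{lem:key}}
The measure $\diff f$ has no atoms, so
\[
Ah(x)=c\,\e^x\,\E[f(x+M)]=c\int_a^\infty\e^xp(b-x)\,\diff f(b).
\]
By spatial homogeneity, $\e^xp(b-x)=\E_x[Y_{\tau_b^+}]$, which gives \eqref{port}. Fubini's theorem and the strong Markov property now yield, for every stopping time $\tau$,
\[
\E_x[\e^{-\alpha\tau}Ah(X_\tau)]=c\int_a^\infty\E_x[Y_{T_b(\tau)}]\,\diff f(b).
\]
If $\sigma\le\tau$, then $T_b(\sigma)\le T_b(\tau)$, with equality when $\tau=T_a(\sigma)$ and $b\ge a$. So \eqref{key} follows from \eqref{os}. Both \eqref{os} and the strong Markov property hold in any filtration with respect to which $X$ is a L\'evy process.\qed

\subsection{Proof of Lemma \ref{lem:rec}}
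Suppose that $f_{k-1}(x):=\e^{-x}h_{k-1}(x)\ge0$ is bounded, continuous and non-decreasing, as it is for $k=1$. Since $\E[Y_\delta]\le1$, the function
\[
\e^{-x}\ell_k(x)=1/c-K\e^{-x}+\E[Y_\delta f_{k-1}(x+X_\delta)]
\]
is continuous and increases strictly from $-\infty$ to a finite positive limit. This proves (i) by induction.

Claim (ii) is clear for $k=1$. If it holds for $k$, then $\ell_{k+1}-\ell_k=R(h_k-h_{k-1})$ is non-negative. It is positive on $[x_k^\star,\infty)$ because $\p(X_\delta>0)>0$. In particular $\ell_{k+1}(x_k^\star)>0$, which is (iii). Since also $h_{k+1}>0=h_k$ on $(x_{k+1}^\star,x_k^\star)$, claim (ii) holds for $k+1$.\qed

\subsection{Proof of Theorem \ref{thm:main}}
Suppose that $v^{(k-1)}=Ah_{k-1}$, which is true for $k=1$. Apply \eqref{key} with $\sigma=0$ and $\tau=t$, and integrate over the law of $\delta$. This gives the first inequality in
\begin{equation}\label{a1}
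Rv^{(k-1)}\le v^{(k-1)}<Ah_k.
\end{equation}
The second follows from Lemma \ref{lem:rec}(ii), since $M$ is unbounded. Next, $AR=RA$ gives
\begin{equation}\label{a2}
\e^x-K+Rv^{(k-1)}(x)=A\ell_k(x)\le Ah_k(x).
\end{equation}
Equality holds exactly when $x+M\ge x_k^\star$ a.s., which by Lemma \ref{lem:tail} means $x\ge x_k^\star$.

The reward $\phi^{(k)}$ is the larger of the left-hand sides of \eqref{a1} and \eqref{a2}. Hence $\phi^{(k)}\le Ah_k$, with equality exactly on $[x_k^\star,\infty)$. By Lemma \ref{lem:key}, for every $\tau\in\mathcal{T}$,
\[
\E_x[\e^{-\alpha\tau}\phi^{(k)}(X_\tau)]\le\E_x[\e^{-\alpha\tau}Ah_k(X_\tau)]\le Ah_k(x)<\infty,
\]
and the first two inequalities are equalities for $\tau=\tau_{x_k^\star}^+$. So this time is optimal and $v^{(k)}=Ah_k$, which closes the induction.

Now \eqref{a1} gives $v^{(k-1)}<v^{(k)}$. Comparing \eqref{a1} with the equality in \eqref{a2} at $x=x_k^\star$ gives $\e^{x_k^\star}>K$. The thresholds are ordered by Lemma \ref{lem:rec}(iii), and $x_1^\star=\log(cK)$ by \eqref{rec}.\qed

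\subsection{Proof of Corollary \ref{cor}}
Enlarge $\mathbb{F}$ at time zero by $\delta_{i+1},\dots,\delta_n$. In this filtration $X$ is a L\'evy process and, by downward induction on $i$, both $\sigma_i$ and $\tau_i$ are stopping times. Also, $\delta_i$ is independent of $(X,\tau_i)$. Put $a_i:=\E_x[\e^{-\alpha\sigma_i}v^{(i)}(X_{\sigma_i})]$. By \eqref{key}, Theorem \ref{thm:main} and the strong Markov property,
\[
a_i\ge\E_x[\e^{-\alpha\tau_i}\phi^{(i)}(X_{\tau_i})]=\E_x[\e^{-\alpha\tau_i}\phi(X_{\tau_i})]+a_{i-1},
\]
with equality for the admissible choice $\tau_i=T_{x_i^\star}(\sigma_i)$. Iterate from $a_n=v^{(n)}(x)$ down to $a_0=0$.\qed

\subsection{Proof of Proposition \ref{prop:A}}
For $\kappa\in(1,\beta_0)$ and $q>0$, let $m_{\kappa,q}$ be the probability measure proportional to $\e^{(1-\kappa)y}\,\p^\kappa(\xq\in\diff y)$. We compute its tail by the argument of \cite[Lemma 1]{AK}. On $\{\tau_y^+<\mathbf{e}_q\}$, the variable $\xq$ is the sum of $X_{\tau_y^+}$ and an independent copy of $\xq$. Hence, whenever $y$ is not an atom,
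\begin{equation}\label{tail}
m_{\kappa,q}(y,\infty)=\E^\kappa\big[\e^{-q\tau_y^++(1-\kappa)X_{\tau_y^+}}\big]
=\E\big[\e^{(\alpha-\psi(\kappa)-q)\tau_y^+}\,Y_{\tau_y^+}\big].
\end{equation}

First take $\kappa=\theta$ and $q=\alpha-\psi(\theta)>0$. By \eqref{tail}, $m_{\theta,q}$ is the law of $M$. So $\E[\e^{-(1+\beta)M}]$ is proportional to $\E^\theta[\e^{-(\theta+\beta)\xq}]$ as a function of $\beta\ge-\theta$. Under $\p^\theta$, the Laplace exponent minus $q$ is $\psi(\theta+\cdot)-\alpha$. Its poles in the right half-plane are the $\eta_j-\theta$. Its zeros there are the $\rho_i-\theta$, because $\Re\psi(\rho)\le\psi(\Re\rho)<\alpha$ when $\theta<\Re\rho<\Phi$. By \eqref{WH}, the functions $c\,\E[\e^{-(1+\beta)M}]$ and $\psi_\alpha^+(\beta)$ are proportional. Both equal $1$ at $\beta=0$, so they coincide.

Next take $\kappa=\Phi$. As $q\downarrow0$, the right-hand side of \eqref{tail} increases to $p(y)$, so $m_{\Phi,q}$ converges weakly to the law of $M$. The ratio in \eqref{lim} equals
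\[
\int\e^{-y}h(x+y)\,m_{\Phi,q}(\diff y)\Big/\int\e^{-y}\,m_{\Phi,q}(\diff y).
\]
Both integrands are bounded and continuous on $[0,\infty)$, so the ratio tends to $Ah(x)$.\qed

\subsection{Proof of Proposition \ref{prop:u}}
By the count of zeros accompanying \eqref{WH}, applied under $\p^\theta$, the right-hand side of \eqref{nu} is a rational function that is bounded at infinity. Its poles are the $-\eta_j$. By partial fractions, $\int\e^{zy}|\nu|(\diff y)<\infty$ for $z<\beta_0$, and \eqref{nu} extends to $\beta>-\beta_0$.

The case $k=0$ is trivial, so let $k\ge1$ and $v:=v^{(k)}=Ah_k$. Induction in \eqref{rec} shows that $h_k$ is a non-decreasing convex function of $\e^x$. Hence so is $v$, and $\e^{-x}v(x)$ is bounded. It follows that $v(x)=\int_{-\infty}^xv'_+(y)\,\diff y$ with $v'_+\ge0$, and that $u^{(k)}$ is right-continuous.

Write $\widehat w(z):=\int_\R\e^{-zx}w(x)\,\diff x$ and let $1<z<\theta$. Then $\widehat{h_k}(z)<\infty$ because $h_k\in\cH_{x_k^\star}$. Fubini's theorem and Proposition \ref{prop:A} give $\widehat v(z)=\psi_\alpha^+(-z)\widehat{h_k}(z)$ and $\widehat{v'_+}(z)=z\widehat v(z)$. Therefore, by \eqref{u} and \eqref{nu},
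\[
\widehat{u^{(k)}}(z)=\Big(\frac{z}{\phi_\infty}-\int_{[0,\infty)}\e^{zy}\nu(\diff y)\Big)\widehat v(z)
=-\frac{\widehat v(z)}{\psi_\alpha^+(-z)}=-\widehat{h_k}(z),
\]
with all integrals absolutely convergent. Uniqueness of two-sided Laplace transforms gives $u^{(k)}=-h_k$ almost everywhere, and right-continuity gives it everywhere.\qed

\end{document}
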